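\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\inactive}{{\sf Inactive}}
\newcommand{\contending}{{\sf ActiveContending}}
\newcommand{\noncontending}{{\sf ActiveNonContending}}
\newcommand{\recharging}{{\sf Recharging}}
\newcommand{\Sv}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Reclaiming under an exact admission test\\ in multicore global EDF scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reservation server can reclaim spare CPU time by depleting its budget at a reduced rate. For global EDF on $m$ identical processors, Abeni, Lipari, Parri and Sun proposed two such rules, each tied to specific sufficient admission tests. We consider their server model in dense time, with no restriction on the jobs that a server may receive. We give a rule that meets all server deadlines on every set of servers that is schedulable without reclaiming. We prove that these sets are exactly those satisfying a known inequality on the bandwidths, whatever the periods. Under the Goossens--Funk--Baruah test, the rule never depletes a budget faster than parallel reclaiming. For every schedulable set and every subset of servers in use, its peak depletion rate is within a factor $2-1/m$ of that of any rule that meets all server deadlines.
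\end{abstract}

\section{Introduction}
\label{sec:intro}

Resource reservations allow real-time tasks to share a machine with tasks whose behaviour is unknown. Each task runs inside a server, such as the Constant Bandwidth Server (CBS)~\cite{cbs}, which grants it a budget in every period. An admission test then ensures \emph{temporal isolation}: each server obtains its budget on time, whatever the other tasks do.

A fixed budget is wasteful when demand varies, since one task may be stopped while the bandwidth of another goes unused. The GRUB algorithm~\cite{grub} addresses this by depleting the budget of the running server at a rate below one. The lower the rate, the more execution a budget buys before its deadline.

Abeni, Lipari, Parri and Sun~\cite{alps} extended GRUB to global EDF (G-EDF) on $m$ processors. Their main theorem~\cite[Theorem~4]{alps} states that \emph{parallel reclaiming} meets all server deadlines under the test of Goossens, Funk and Baruah (GFB). Their second rule, \emph{sequential reclaiming}, also covers a variant of the test of Bertogna, Cirinei and Lipari (BCL). Two questions remain:
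\begin{enumerate}
\item \emph{Which sets of servers allow reclaiming?} The authors warn that stronger admission tests might be unsafe with their rules, and leave such tests to future work.
\item \emph{How low can the rate be?} Parallel reclaiming charges every server for the largest bandwidth in the system, even while its owner is idle. No lower bound is given.
\end{enumerate}

This paper addresses both questions for the servers of~\cite{alps}, in dense time and with arbitrary job arrivals and lengths. Sort the $n$ bandwidths as $U_1\ge\dots\ge U_n$. We prove that the servers are schedulable if and only if
\begin{equation}\label{eq:test}
U_1+\frac{1}{m-h}\sum_{i\ge h+2}U_i\le 1
\qquad\text{for some integer } 0\le h<\min\{m,n\},
\end{equation}
and that a new rule, \emph{lag-driven reclaiming}, meets all server deadlines whenever this holds (Theorems~\ref{thm:safe} and~\ref{thm:exact}). The rule can therefore be used with every sound admission test. GFB is the case $h=0$.

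Under GFB, the new rate never exceeds the parallel rate, and it can be smaller by an arbitrarily large factor. Under \eqref{eq:test}, its peak value on any subset of servers is within a factor $2-1/m$ of a lower bound that applies to all correct rules (Theorem~\ref{thm:rates}). No rule achieves a smaller factor with respect to that bound on all server sets (Theorem~\ref{thm:tight}).

The paper is organised as follows. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:model} gives the model. Section~\ref{sec:background} recalls the server algorithms and compares the admission tests. The new rule is defined in Section~\ref{sec:rule}. Section~\ref{sec:correct} proves that it is correct and that the test is exact, and Section~\ref{sec:rates} bounds the rates. Section~\ref{sec:concl} concludes.

\section{Related work}
\label{sec:related}

The CBS was carried over to multiprocessors by Baruah, Goossens and Lipari~\cite{mcbs}. M-CASH~\cite{mcash} adds reclaiming under the GFB test, in part by a mechanism close to parallel reclaiming. Together with~\cite{alps}, it is the closest work to ours, and we know of no later rule of this kind for G-EDF with a stronger guarantee. Zahaf, Lipari and Abeni~\cite{zahaf} combine GRUB with partitioning and temporary migrations instead.

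Lowering the depletion rate is analogous to lowering the processor speed. N\'elis et al.~\cite{nelis} derive a static speed from GFB, and reduce it for a job when the minimum inter-arrival times show that its processor will not be needed. Such information is not available for servers with arbitrary workloads.

As a \emph{sufficient} test for sporadic tasks, \eqref{eq:test} is not new. Lee, Shin, Shin and Easwaran~\cite{lee} obtain an equivalent condition by applying GFB to subsets of the tasks on fewer processors, and the groups of Section~\ref{sec:rule} follow their idea. What we add is that the condition supports reclaiming, and that for servers it is also \emph{necessary}, for every choice of periods. That an aperiodically activated server can interfere more than a sporadic task is observed in~\cite{alps}. Casini et al.~\cite{casini} study the corresponding design of server rules for constrained deadlines.

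Our correctness proof descends from the work comparison of Phillips et al.~\cite{pstw} that underlies GFB~\cite{gfb}. It sums the lags of high-priority jobs, as is done in tardiness analysis~\cite{devi}. The lower bounds use McNaughton's wrap-around rule~\cite{mcn}.

\section{System model and definitions}
\label{sec:model}

A set $\Sv=\{1,\dots,n\}$ of servers runs on $m$ identical unit-speed processors. Time is dense and there are no overheads. Server $i$ has a period $P_i>0$, a bandwidth $U_i\in(0,1]$ and a maximum budget $Q_i=U_iP_i$. We assume $U_1\ge\dots\ge U_n$.

A \emph{workload} gives each server a sequence of jobs, executed one at a time. Arrival times and positive job lengths are arbitrary, provided that finitely many jobs arrive in any bounded interval.

Let $A\subseteq\Sv$ be nonempty, with bandwidths $u_1\ge u_2\ge\cdots$. We write $U(A)=\sum_i u_i$ and $\lambda(A)=u_1$. For $0\le j<\min\{m,|A|\}$ we put
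\[
Z_j(A)=\sum_{i\ge j+2}u_i,\qquad
\rho_j(A)=\lambda(A)+\frac{Z_j(A)}{m-j},\qquad
\rho(A)=\min_j\rho_j(A).
\]
Condition~\eqref{eq:test} then reads $\rho(\Sv)\le1$. If $|A|\le m$, then $\rho(A)=\lambda(A)$.

\section{Background}
\label{sec:background}

\subsection{CBS and parallel reclaiming}

We use the servers of~\cite{alps}. Server $i$ maintains a budget $q_i$ and a deadline $d_i$. It is \inactive\ at time $0$ and evolves as follows.
\begin{enumerate}
\item If a job arrives at time $t$ at an \inactive\ server, then $q_i\leftarrow Q_i$, $d_i\leftarrow t+P_i$, and the server becomes \contending.
\item On completing its last pending job, the server becomes \noncontending. A new arrival makes it \contending\ again, with the same $q_i$ and $d_i$.
\item An \noncontending\ server becomes \inactive\ as soon as $q_i\ge U_i(d_i-t)$.
\item A server with pending work and $q_i=0$ is \recharging\ until time $d_i$. Then $q_i\leftarrow Q_i$, $d_i\leftarrow d_i+P_i$, and it becomes \contending.
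\end{enumerate}
At a given instant, completions are processed first and arrivals last. A server is \emph{active} if it is not \inactive, and \emph{contending} if it is \contending.

Active servers are ordered by deadline, with ties broken by index, and we write $i\prec k$ if $i$ precedes $k$. G-EDF executes the first $m$ contending servers, or all of them if there are fewer. The other contending servers are \emph{waiting}.

\begin{definition}
An \emph{accounting rule} assigns to each executing server a rate $r_i(t)\in[0,1]$, and its budget evolves as $\dot q_i=-r_i$. The rate is measurable in $t$ and is determined by the server parameters and the history up to $t$. We set $r_i=0$ for servers that do not execute.

A server \emph{misses its deadline} if at time $d_i$ it is contending with $q_i>0$. A rule is \emph{safe} for $\Sv$ if no workload causes a miss.
\end{definition}

As rates are at most one, a safe rule gives a backlogged server at least $Q_i$ units of execution by its deadline. Plain CBS is the rule $r_i=1$, and we call $\Sv$ \emph{schedulable} if plain CBS is safe for it.

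Let $A(t)$ be the set of active servers. Parallel reclaiming charges $\max\{U_i,1-U_{\sf inact}/m\}$, where $U_{\sf inact}$ is the reclaimable bandwidth. With the most generous initialisation in~\cite{alps}, this is $U_{\sf inact}=m-(m-1)U_1-U(A(t))$, which gives
\begin{equation}\label{eq:par}
r^{\sf par}(t)=\frac{U(A(t))+(m-1)U_1}{m}.
\end{equation}

\subsection{Admission control tests}

The GFB test~\cite{gfb} is $U(\Sv)\le m-(m-1)U_1$, that is, $\rho_0(\Sv)\le1$.

The BCL test, as adapted in~\cite{alps}, uses workload bounds $\hat W_{i,k}\ge U_iP_k$. It requires for each $k$ that
\[
\sum_{i\ne k}\min\{\hat W_{i,k},P_k-Q_k\}\le m(P_k-Q_k).
\]
Following the original test~\cite{bcl}, equality is allowed only if some $\hat W_{i,k}\le P_k-Q_k$.

BCL also implies \eqref{eq:test}. Take $k=1$, and let $j$ count the servers $i\ne1$ with $\hat W_{i,1}>P_1-Q_1$. Then $j<m$, and the remaining $n-1-j$ servers have total bandwidth at most $(m-j)(1-U_1)$. Hence $\rho_j(\Sv)\le1$.

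Condition \eqref{eq:test} accepts more than the two tests together. For $m\ge2$ and $\varepsilon<1/2$, take $m$ servers of bandwidth $1-\varepsilon$ and period $1$, and two of bandwidth $\varepsilon/2$ and period $4$. Then $\rho_{m-1}(\Sv)=1$, while both GFB and BCL fail.

Tests for sporadic tasks can accept still more, but they do not carry over to servers. Let $m=2$ and take $(Q_i,P_i)=(9,10),(20,100),(20,100)$. As sporadic tasks, these are schedulable. Indeed, a job of one of the last two tasks waits only while the other executes, so by induction it completes within $60$ time units, and it never outranks a job of the first task. However, $\rho(\Sv)=1.1$, so by Theorem~\ref{thm:exact} the servers are not schedulable, even without reclaiming.

\section{Reclaiming rule}
\label{sec:rule}

Assume $\rho(\Sv)\le1$, and let $h$ be the least index with $\rho_h(\Sv)\le1$. Servers $1,\dots,h+1$ are \emph{heavy} and the others are \emph{light}. A \emph{group} consists of one heavy server and all the light ones. Each group omits exactly $h$ servers, and each server belongs to some group.

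The \emph{lag} of an active server is
\[
L_i(t)=q_i(t)-U_i(d_i-t).
\]
The server is \emph{late} if $L_i(t)>0$. By transitions 3 and 4, a late server is contending. Our rule always charges an executing server at least $U_i$, so every maximal interval in which a server is late begins with the server waiting.

For a group $K$ and a late server $k\in K$, we define two quantities:
\begin{itemize}
\item $B_k^K(t)$ is the total bandwidth of the active servers $i\in K$ with $i\prec k$;
\item $c_k^K(t)$ is the least number of members of $K$ that were executing at an instant when $k$ was waiting, over the current late interval of $k$ up to and including $t$.
\end{itemize}
All processors are busy when a server waits, so $m-h\le c_k^K\le m$. The \emph{price} of $k$ in $K$ is
\begin{equation}\label{eq:price}
\pi_k^K=U_k+\frac{B_k^K}{c_k^K}.
\end{equation}

\begin{definition}
\emph{Lag-driven reclaiming} charges an executing server $i$ at the largest of the following values:
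\begin{enumerate}
\item its bandwidth $U_i$;
\item if $i$ is late, its price $\pi_i^K$ in each group $K\ni i$;
\item the price $\pi_k^K$ of each late waiting server $k$, in each group $K$ containing both $i$ and $k$.
\end{enumerate}
\end{definition}

Thus a server pays more than its own bandwidth only to catch up, or because a late server is waiting. Under GFB there is a single group and $c_k^K=m$, so all prices are found in one pass over the active servers in deadline order.

Between consecutive state changes, a waiting server becomes late at most once, and an executing server ceases to be late at most once. The rates are therefore piecewise constant, and the rule determines a unique run.

\section{Proof of correctness}
\label{sec:correct}

We first show that lag-driven reclaiming is safe under \eqref{eq:test}, and then that no rule is safe otherwise.

\subsection{Proof for lag-driven reclaiming}

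\begin{lemma}\label{lem:one}
Lag-driven reclaiming never charges more than $\rho_h(\Sv)\le1$.
\end{lemma}

\begin{proof}
Let $g$ be the heavy member of a group $K$, and let $k\in K$ be late. The function $u\mapsto u+(U(K)-u)/(m-h)$ is nondecreasing, so
\[
\pi_k^K\le U_k+\frac{U(K)-U_k}{m-h}\le U_g+\frac{Z_h(\Sv)}{m-h}\le\rho_h(\Sv).
\]
Also $U_i\le U_1\le\rho_h(\Sv)$.
\end{proof}

We analyse any accounting rule that \emph{charges at least the lag-driven rates}, where these rates are evaluated along the rule's own run.

Each new deadline creates a \emph{server job} $J$, which ends when the server becomes \inactive\ or is recharged. Server jobs are ordered by deadline and then by server index, consistently with $\prec$. Let $L_J(t)$ be the lag of the server during the life of $J$, and $0$ at all other times.

The function $L_J$ equals $0$ when $J$ is created, and satisfies $\dot L_J=U_i-r_i$ during its life. At the end of $J$, the lag is nonnegative under transition 3 and zero under transition 4. Hence \emph{$L_J$ can only jump downwards}.

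Fix a group $K$. For a server job $J$ of a member of $K$, let $\Sigma_J(t)$ be the sum of $L_{J'}(t)$ over the server jobs $J'\prec J$ of members of $K$.

\begin{lemma}\label{lem:lag}
Suppose that a rule charges at least the lag-driven rates, and that no deadline is missed before time $D$. Then $\Sigma_J(t)+L_J(t)\le0$ for all $t<D$ and all server jobs $J$ of members of $K$.
\end{lemma}

\begin{proof}
Finitely many server jobs are created before $D$, and we use induction along $\prec$. We have $\Sigma_J\le0$ on $[0,D)$, either because the sum is empty or by the claim for the predecessor of $J$. So we may assume $L_J(t)>0$.

Let $k$ be the server of $J$, and let $s$ be the start of the late interval containing $t$. On $(s,t]$, write $c=c_k^K$ and
\[
\Psi=c\,L_J+\Sigma_J .
\]
Since $L_J(s)=0$, we have $\Psi(s^+)\le0$. The step function $c$ is nonincreasing, $L_J$ is positive, and lags only jump downwards. Thus $\Psi$ has no upward jump. Between jumps, almost everywhere,
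\[
\dot\Psi=c\,(U_k-r_k)+B_k^K-\sum_{i\in K,\ i\prec k}r_i
=c\,\pi_k^K-c\,r_k-\sum_{i\in K,\ i\prec k}r_i .
\]
If $k$ executes, then $r_k\ge\pi_k^K$. If $k$ waits, then at least $c$ members of $K$ execute, by the definition of $c$. All of them precede $k$, and each is charged at least $\pi_k^K$. In both cases $\dot\Psi\le0$.

It follows that $\Psi(t)\le0$. As $c\ge1$ and $L_J(t)>0$, we get $\Sigma_J(t)+L_J(t)\le\Psi(t)\le0$.
\end{proof}

\begin{theorem}\label{thm:safe}
If $\rho(\Sv)\le1$, then lag-driven reclaiming is safe. So is every accounting rule that charges at least the lag-driven rates.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:one}, lag-driven reclaiming is an accounting rule. Suppose that the first miss occurs at time $D$, for a server job $J$, and choose a group containing its server.

As $t\uparrow D$, the lag $L_J(t)$ tends to the remaining budget, which is positive. A server job $J'\prec J$ has deadline at most $D$. Either it ends before $D$, and its lag is then zero, or it has deadline $D$ and its lag tends to its remaining budget, which is nonnegative. Hence $\Sigma_J+L_J>0$ just before $D$, contradicting Lemma~\ref{lem:lag}.
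\end{proof}

\subsection{Proof that the test is necessary}

A server that receives a stream of short jobs can remain active, and so keep its deadline, while spending its budget at almost any pace. Several servers can use this to contend at exactly the same times, whatever their periods. In the next lemma, $v_i$ is the fraction of time for which server $i$ is asked to contend, and $f$ is the fraction for which server $k$ is to be blocked.

\begin{lemma}\label{lem:block}
Consider a safe rule, a server $k$ and a set $X\subseteq\Sv\setminus\{k\}$. Let $a\ge0$ and $D=a+P_k$. For each $i\in X$, let $s_i\in[0,D)$ be such that $D-s_i$ is a multiple of $P_i$. Let $\bar r$, $f$ and $v_i$ $(i\in X)$ be step functions from $[0,D]$ to $[0,1]$, with $v_i=0$ before $s_i$. Assume the following.
\begin{enumerate}
\item[(H1)] If only servers in $X\cup\{k\}$ receive jobs, and each $i\in X$ receives none before $s_i$, then all rates are at most $\bar r(t)$ at each time $t<D$.
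\item[(H2)] On $[a,D)$ we have $v_i\le f$ for all $i\in X$, and $\sum_{i\in X}v_i\ge mf$.
\item[(H3)] $\int_t^d\bar r\,v_i\le U_i(d-t)$ whenever $d=s_i+pP_i\le D$ for an integer $p\ge1$ and $d-P_i\le t\le d$.
\end{enumerate}
Then $\int_a^D\bar r\,(1-f)\ge Q_k$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,P_k)$ and write $\mu(Y)=\int_Y\bar r$. Cut $[a,D]$ into slots of length at most $\delta$ on which all the step functions are constant. Include among the slot boundaries every time $s_i+pP_i$, with integer $p\ge0$, that lies in $[a,D]$.

In a slot of length $\ell$, wrap intervals of lengths $v_i\ell$, one after another, around the first $f\ell$ time units of the slot. By (H2), each server obtains at most two intervals, of total length $v_i\ell$, and every point of this initial part is covered by at least $m$ distinct servers.

Let $F$ be the union of the initial parts, and let $E_i$ be the union of the closed intervals given to server $i$. For $t$ and $d$ as in (H3), at most one slot is partly contained in $[t,d]$, so
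\begin{equation}\label{eq:suffix}
\mu(E_i\cap[t,d])\le U_i(d-t)+\delta .
\end{equation}
Let $N$ bound the number of components of $[0,D]\setminus E_i$ for all $i$, and put $\eta=\delta/(3N+1)$.

\emph{The workload.} Server $k$ receives one job of length $2P_k$ at time $a+\delta$. Server $i\in X$ receives a job of length $2\eta$ at time $s_i$. It receives another such job at every later time $t<D$ at which its pending work is at most $\eta$ and
\begin{equation}\label{eq:feed}
t\in E_i\quad\text{or}\quad L_i(t)\ge-\eta .
\end{equation}
Its pending work never exceeds $3\eta$, and it executes for at least $\eta$ between arrivals, so there are finitely many jobs. Since the rule depends only on the history, this construction defines a fixed workload that reproduces the run.

Server $i$ has pending work whenever \eqref{eq:feed} holds, so it does not become \inactive\ in $[s_i,D)$. As the rule is safe, it exhausts its budget and is recharged at each deadline before $D$. Its deadlines are therefore the times $s_i+pP_i$, and its lag is continuous. Throughout $[a+\delta,D)$, every active server of $X$ has deadline at most $D$, and so precedes $k$, whose deadline is $D+\delta$.

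\emph{The budgets last.} At a time in $E_i$, server $i$ is contending unless its budget is zero. Consider one of its periods, with deadline $d\le D$, in which the budget reaches zero at time $e$. Let $b$ be the last time in $[d-P_i,e]$ with $L_i(b)\ge-\eta$. It exists because $L_i(d-P_i)=0$.

During $(b,e]$, jobs arrive only in $E_i$, so the server executes for at most $3\eta$ in each component of the complement of $E_i$. By (H1),
\[
U_i(d-b)-\eta\le q_i(b)\le\mu(E_i\cap[b,e])+3N\eta .
\]
Together with \eqref{eq:suffix} for $t=b$, this gives
\[
\mu(E_i\cap[e,d])\le\delta+(3N+1)\eta=2\delta .
\]

\emph{The charge to $k$.} The total number of periods is $M=\sum_{i\in X}(D-s_i)/P_i$, which does not depend on $\delta$. By the last estimate, at least $m$ servers of $X$ are contending throughout $F$, except on a set of $\mu$-measure at most $2M\delta$. When they are, $k$ does not execute.

Server $k$ is backlogged and the rule is safe, so $k$ is charged its whole budget by time $D+\delta$. At most $\delta$ of it is charged after $D$. Hence
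\[
Q_k\le\mu([a,D]\setminus F)+(2M+1)\delta=\int_a^D\bar r\,(1-f)+(2M+1)\delta .
\]
Letting $\delta\to0$ proves the lemma.
\end{proof}

\begin{definition}
The \emph{peak rate} $R(A)$ of a rule on a nonempty set $A\subseteq\Sv$ is the supremum of the rates that it charges in runs where only servers in $A$ receive jobs.
\end{definition}

\begin{lemma}\label{lem:lower}
Every safe rule has $R(A)\ge\rho(A)$ for every nonempty $A\subseteq\Sv$.
\end{lemma}

\begin{proof}
Otherwise there is $\sigma\in(0,1]$ with $R(A)\le\sigma<\rho(A)$. Let $k$ be a server of largest bandwidth in $A$. Put $X=A\setminus\{k\}$, $x=\rho(A)-U_k$ and $y=\min\{x,\sigma\}$. We claim that
\begin{equation}\label{eq:water}
\sum_{i\in X}\min\{U_i,y\}\ge my .
\end{equation}
Let $j$ count the servers $i\in X$ with $U_i>y$. The claim is clear if $j\ge m$. If $j<m$, the sum equals $jy+Z_j(A)$, and $Z_j(A)\ge(m-j)x$ by the definition of $\rho(A)$. This proves \eqref{eq:water}.

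Take $a=\max_{i\in A}P_i$ and $D=a+P_k$. Choose $s_i\in[0,a]$ such that $D-s_i$ is a multiple of $P_i$. Let $\bar r=\sigma$. On $[a,D]$, let $f=y/\sigma$ and $v_i=\min\{U_i,y\}/\sigma$, and let both be zero before $a$.

Then (H1) follows from $R(A)\le\sigma$, (H2) from \eqref{eq:water}, and (H3) from $\bar rv_i\le U_i$. Lemma~\ref{lem:block} gives $\sigma-y\ge U_k$. This is a contradiction, because $\sigma-y=\max\{\sigma-x,0\}<U_k$.
\end{proof}

\begin{theorem}\label{thm:exact}
For every set of servers, with arbitrary periods, the following are equivalent:
\begin{enumerate}
\item[(a)] $\rho(\Sv)\le1$;
\item[(b)] $\Sv$ is schedulable without reclaiming;
\item[(c)] some accounting rule is safe for $\Sv$.
\end{enumerate}
In particular, lag-driven reclaiming is safe for every schedulable set.
\end{theorem}

\begin{proof}
Under (a), plain CBS charges at least the lag-driven rates by Lemma~\ref{lem:one}, so Theorem~\ref{thm:safe} gives (b). Clearly (b) implies (c). Under (c), Lemma~\ref{lem:lower} gives $\rho(\Sv)\le R(\Sv)\le1$. The last statement now follows from Theorem~\ref{thm:safe}.
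\end{proof}

The necessity of (a) relies on jobs that are much shorter than the budgets. If every served task is trusted to be sporadic with the parameters of its server, then (a) is only sufficient, as the example in Section~\ref{sec:background} shows.

\section{Bounds on the depletion rate}
\label{sec:rates}

\subsection{Rates of lag-driven reclaiming}

\begin{theorem}\label{thm:rates}
Let $\rho(\Sv)\le1$. Lag-driven reclaiming has the following properties.
\begin{enumerate}
\item[(i)] If GFB holds, then whenever a server $i$ executes,
\[
r_i(t)\le\rho_0(A(t))=r^{\sf par}(t)-\Bigl(1-\frac1m\Bigr)\bigl(U_1-\lambda(A(t))\bigr).
\]
\item[(ii)] For every nonempty $A\subseteq\Sv$,
\[
R(A)\le\rho(A)+\Bigl(1-\frac1m\Bigr)\lambda(A)\le\Bigl(2-\frac1m\Bigr)\rho(A).
\]
Hence $R(A)$ is at most $2-1/m$ times the peak rate on $A$ of any safe rule.
\item[(iii)] No safe rule has a smaller peak rate on $A$ if $|A|\le m$. The same is true if GFB holds and the two largest bandwidths of $A$ satisfy $mu_2\le U(A)-u_1$.
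\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $h=0$ and $c_k^K=m$. Every price is at most $U_k+(U(A(t))-U_k)/m\le\rho_0(A(t))$, and so is every active bandwidth. The equality follows from \eqref{eq:par}.

(ii) Write $\lambda=\lambda(A)$. The bandwidths in $A$ are at most $\lambda$, so it suffices to bound the prices. Let $K$ be a group meeting $A$, and let $j=|A\setminus K|\le h$. Whenever a server waits, at least $m-j$ members of $K$ execute. Thus
\[
\pi_k^K\le U_k+\frac{U(A\cap K)-U_k}{m-j}.
\]
The right-hand side is largest for the member of $A\cap K$ of least index. The other members of $A\cap K$ are light, and they are the last $|A|-j-1$ servers of $A$. Therefore
\[
\pi_k^K\le\lambda+z,\qquad\text{where } z=\frac{Z_j(A)}{m-j}\le\frac{Z_h(\Sv)}{m-h}\le1-U_1 .
\]

Choose $l$ with $\rho(A)=\rho_l(A)$, and put $x=Z_l(A)/(m-l)$. We must show that $z\le(1-1/m)\lambda+x$. If $l\ge j$, then $Z_j(A)\le(l-j)\lambda+Z_l(A)$, so
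\[
z\le\frac{l-j}{m-j}\,\lambda+x\le\Bigl(1-\frac1m\Bigr)\lambda+x .
\]
If $l<j$, then $h\ge1$ and $A$ contains a heavy server. By the minimality of $h$,
\[
U_{h+1}+Z_h(\Sv)>(m-h+1)(1-U_1),\qquad Z_h(\Sv)\le(m-h)(1-U_1).
\]
Hence $z\le1-U_1<U_{h+1}\le\lambda$. Moreover, $x\ge Z_j(A)/m\ge z/m$. So again
\[
z=\Bigl(1-\frac1m\Bigr)z+\frac zm\le\Bigl(1-\frac1m\Bigr)\lambda+x .
\]
The remaining claims follow from $\lambda\le\rho(A)$ and Lemma~\ref{lem:lower}.

(iii) If $|A|\le m$, no server ever waits or is late, so $R(A)=\lambda(A)=\rho(A)$. In the second case,
\[
Z_j(A)\ge Z_0(A)-ju_2\ge\frac{m-j}{m}\,Z_0(A)
\]
for all $j$. Thus $\rho(A)=\rho_0(A)$, and $R(A)\le\rho(A)$ by (i). In both cases Lemma~\ref{lem:lower} completes the proof.
\end{proof}

By (i), parallel reclaiming charges at least the lag-driven rates, so Theorem~\ref{thm:safe} contains \cite[Theorem~4]{alps}. It also shows that, under GFB, one may simply replace $U_1$ in \eqref{eq:par} by the largest active bandwidth.

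The gain can be large. For $m=4$, take one idle server of bandwidth $0.8$ and eight active servers of bandwidth $0.05$. Parallel reclaiming charges $0.7$. Lag-driven reclaiming charges at most $0.1375$, which by (iii) is the optimal peak rate. If a single server $i$ is in use, the ratio between the two rates is $(U_i+(m-1)U_1)/(mU_i)$, which is unbounded for $m\ge2$. We do not compare rates with sequential reclaiming, where they depend on the placement of servers on processors.

\subsection{Tightness}

A rule must leave room for idle servers to wake up. We show that this can raise the necessary peak rate from $\rho(A)$ to $\rho_0(A)$, the bound of Theorem~\ref{thm:rates}(i).

\begin{theorem}\label{thm:tight}
Let $A$ be a set of more than $m$ servers, with arbitrary periods, that satisfies GFB and whose two largest bandwidths satisfy $u_1+u_2<1$. For every $\sigma<\rho_0(A)$, servers can be added to $A$ so that GFB still holds and every rule that is safe for the enlarged set has $R(A)>\sigma$.
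\end{theorem}

\begin{proof}
Let $k\in A$ have bandwidth $u_1$. Put $A'=A\setminus\{k\}$ and $Z=U(A')>0$, so that $\rho_0(A)=u_1+Z/m\le1$. Increasing $\sigma$ if necessary, we may assume $\sigma\ge\max\{u_1,Z/m\}$. Since $Z/\sigma\le m\le|A'|$, there are numbers $\alpha_i\in[U_i/\sigma,1]$, for $i\in A'$, with sum $m$.

Add a set $H$ of servers, possibly empty, with total bandwidth $m(1-u_1)-Z$ and with individual bandwidths at most $u_2$. The enlarged set satisfies GFB with equality. The periods of the new servers are fixed below.

Let $a=\max_{i\in A}P_i$ and $D=a+P_k$. For $i\in A'$, choose $s_i\in[0,a]$ such that $D-s_i$ is a multiple of $P_i$. Choose $\theta\in(0,P_k]$ such that none of the times $s_i+pP_i$ lies in $(a,a+\theta)$. For $\tau\in(0,\theta)$, define
\[
w_i=U_i-(\sigma\alpha_i-U_i)\frac{\tau}{\theta-\tau}\quad(i\in A'),\qquad w_i=U_i\quad(i\in H),
\]
and
\[
\phi=\frac1m\sum_{i\in A'\cup H}w_i=1-u_1-\Bigl(\sigma-\frac Zm\Bigr)\frac{\tau}{\theta-\tau}.
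\]
As $\tau\to0$, we have $w_i\to U_i\in(0,u_2]$ and $\phi\to1-u_1>u_2$. Fix $\tau$ so small that $0\le w_i\le\phi$ for all $i$. Give each $i\in H$ the period $P_k-\tau$, and put $s_i=a+\tau$.

Suppose that a safe rule has $R(A)\le\sigma$. We apply Lemma~\ref{lem:block} with $X=A'\cup H$ and the following functions.
\[
\begin{array}{c|cccc}
\text{interval} & \bar r & f & v_i\ (i\in A') & v_i\ (i\in H)\\ \hline
{[0,a)} & \sigma & 0 & 0 & 0\\
{[a,a+\tau)} & \sigma & 1 & \alpha_i & 0\\
{[a+\tau,a+\theta)} & 1 & \phi & w_i & w_i\\
{[a+\theta,D]} & 1 & 1-u_1 & U_i & U_i
\end{array}
\]
Before $a+\tau$, only servers in $A$ receive jobs. As the rule depends only on the history, (H1) holds. In every row, $v_i\le f$ and $\sum_iv_i=mf$, so (H2) holds.

For $i\in H$, (H3) follows from $\bar rv_i\le U_i$. For $i\in A'$, the function $\bar rv_i-U_i$ is nonnegative on $[a,a+\tau)$ and nonpositive elsewhere, and its integral over $[a,a+\theta]$ is zero. Its integral over $[t,d]$ is therefore nonpositive whenever $d\notin(a,a+\theta)$. This gives (H3), by the choice of $\theta$.

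However,
\[
\int_a^D\bar r\,(1-f)=(1-\phi)(\theta-\tau)+u_1(P_k-\theta)=Q_k-(\rho_0(A)-\sigma)\tau<Q_k ,
\]
which contradicts Lemma~\ref{lem:block}.
\end{proof}

For example, let $A$ consist of $m$ servers of bandwidth $u<1/2$ and one of small bandwidth $\varepsilon$. Then $\rho(A)\le u+\varepsilon$, while $\rho_0(A)>(2-1/m)u$. Letting $\varepsilon\to0$ shows that no safe rule can guarantee $R(A)\le\gamma\,\rho(A)$ on all schedulable sets with a constant $\gamma<2-1/m$.

\section{Conclusions}
\label{sec:concl}

For CBS servers with arbitrary workloads under G-EDF, reclaiming need not restrict admission. Condition \eqref{eq:test} decides schedulability exactly, and lag-driven reclaiming is safe whenever it holds. The rule charges no more than parallel reclaiming under GFB, and its peak rate is always within a factor $2-1/m$ of that of any safe rule.

These results concern the ideal server model, in which only the depletion rates are allowed to vary. We have not implemented the rule or measured the cost of updating the prices. It also remains open to determine the least possible peak rate for every given pair $A\subseteq\Sv$.

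\end{document}
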